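\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{hypothesis}{Hypothesis}

\newcommand{\cX}{\mathcal{X}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\diver}{\operatorname{div}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\fMM}{\textsc{Fair Max-Min}}
\newcommand{\alg}{\textsc{Fair-Centers}}

\title{Fair Max-Min Diversification in High Dimensions:\\
A Conditionally Tight Factor $\sqrt{8/5}$\\ in Fixed-Parameter Subquadratic Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The input to fair Max-Min diversification consists of $n$ points divided into $m$ groups,
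and quotas $k_1,\dots,k_m$ with sum $k$. One must choose exactly $k_i$ points of group $i$
while keeping the closest chosen pair as far apart as possible. Addanki et al.\ [ICDT 2022]
gave an approximation scheme for Euclidean inputs whose running time is linear in $n$ and
exponential in $k$, provided that the dimension and $m$ are constant. We study Euclidean
inputs of arbitrary dimension with any number of groups. We also allow time exponential in
$k$, and we suppress factors polynomial in the dimension and the bit length.
\begin{enumerate}
\item For every $\epsilon>0$, a randomized algorithm meets all quotas exactly and achieves
factor $\sqrt{8/5}+\epsilon$ in time $f(k,\epsilon)\,n^{5/4+o(1)}$. Here
$\sqrt{8/5}\approx1.265$. Factor $\sqrt2+\epsilon$ takes deterministic time
$f(k,\epsilon)\,n$.
\item Under the directed $k$-Cycle Hypothesis, every constant factor below $\sqrt{8/5}$
requires essentially quadratic time in $n$, whatever the dependence on $k$. This holds even
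for one group. Under that hypothesis, $\sqrt{8/5}$ is therefore the exact threshold for
subquadratic time.
\item If the quotas are replaced by a rank-$k$ matroid given by an independence oracle, the
threshold for time $f(k)\,n^{O(1)}$ is exactly $\sqrt2$, unconditionally. If the matroid is
given by a matrix, factor $\sqrt{8/5}+\epsilon$ takes time $f(k,\epsilon)\,n^2$.
\end{enumerate}
\end{abstract}

\section{Introduction}

Max-Min diversification summarizes a set $\cX$ of $n$ points by $k$ of them, no two of which
are close. In its fair version, due to Moumoulidou, McGregor and Meliou~\cite{MMM}, the
points come in $m$ groups and the summary must contain a prescribed number from each. In the
motivating applications a handful of results is drawn from a very large collection. It is
therefore reasonable to accept a large dependence on $k$ in return for exact quotas, a good
approximation factor, and a mild dependence on $n$.

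Addanki, McGregor, Meliou and Moumoulidou~\cite{AMMM} showed that Euclidean geometry makes
such a trade possible. For constant dimension $D$ and constant $m$, they obtain factor
$1+\epsilon$ with exact quotas in time $O(nk)+2^{O(k)}$. Their algorithm first reduces the
input to $(1/\epsilon)^{O(D)}km$ points, so it offers no reduction once $D$ is of order
$\log n$. Vector representations of text and images usually have a larger dimension than
that. For such data one can fall back on algorithms for general metrics, but these do not go
below factor $2$, even for a single group.

This paper asks how much of the Euclidean advantage survives in high dimension. For
algorithms that are subquadratic in $n$, we give an exact answer under a standard hypothesis
of fine-grained complexity: the threshold is $\sqrt{8/5}$, with or without fairness
constraints.

\subsection{Related Work}

For one group, the farthest-point greedy algorithm has factor $2$, which is optimal in
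general metrics unless $P=NP$~\cite{RRT}. The hardness comes from \textsc{Clique}, so it
also applies to time $f(k)\,n^{O(1)}$ unless $\mathrm{FPT}=\mathrm{W}[1]$. With exact
quotas, the polynomial-time factor $3m-1$ of~\cite{MMM} was improved to $m+1$
in~\cite{AMMM}. The latter paper also asks about general matroid constraints.

Factor $5$ is available in time exponential in $k$~\cite{MMM}, and three recent papers give
further factors that do not depend on $m$. Mestre, Trinh and Wirth~\cite{MTW} obtain $4$ in
time $2^{O(k)}n^{O(1)}$. Mahabadi, Narayanan and Sivashankar~\cite{MNS} obtain $6$ in time
$2^{O(m2^m)}n^{O(1)}$. Ansari et al.~\cite{Ansari} obtain $4$ in polynomial time for
constant $m$, and $2$ for two groups. These results hold in every metric, and the last two
are polynomial in $k$. Ours have neither feature. Kurkure et al.~\cite{Kurkure} give
near-linear algorithms in constant dimension that meet the quotas approximately.

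In high-dimensional Euclidean space, the case $m=1$, $k=2$ is the diameter problem. It has a
near-linear $(\sqrt2+\epsilon)$-approximation~\cite{GIV} and a subquadratic
$c$-approximation for every $c>1$~\cite{Indyk}. The related $k$-center problem has a
$(1+\epsilon)$-approximation in time $f(k,\epsilon)\,nD$~\cite{BHI,BC}. Our lower bound
shows, conditionally, that Max-Min diversification with general $k$ behaves differently from
both problems.

Several of our tools are borrowed. Improving a set of tentative centers by guessed
perceptron-style steps follows the $k$-center algorithms~\cite{BHI,BC}. The near neighbor
structure is that of Andoni and Razenshteyn~\cite{AR}. For matroids we use exterior products
as in the theory of representative sets~\cite{Lovasz77,Marx}, and the construction behind
the oracle lower bound for matroid parity~\cite{JK,Lovasz81}.

\subsection{Our Results}

Throughout, $O^*(\cdot)$ hides factors polynomial in the dimension and in the bit length of
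a coordinate, and $F(k,\epsilon)=(k/\epsilon)^{O(k/\epsilon^2)}$.

\begin{enumerate}
\item \textbf{Algorithms with Perfect Fairness.} In Section~\ref{sec:alg}, for each fixed
$\alpha\in[\sqrt{8/5},\sqrt2]$, we obtain factor $(1+\epsilon)\alpha$ in randomized time
$F(k,\epsilon)\cdot O^*(n^{2/\alpha^2+o(1)})$. The number of groups is unrestricted.

The main idea is geometric. Suppose that an optimal point is replaced by another point that
is equally far from some center but lies in an unrelated direction. The replacement can come
within $\sqrt{5/8}$ times the optimal diversity of \emph{at most one} other optimal point.
Hence the solution can be assembled one or two points at a time.

\item \textbf{Hardness of Approximation.} In Section~\ref{sec:hard} we show that an
algorithm with factor below $\sqrt{8/5}$ and time $f(k)\cdot O^*(n^{c})$ would detect
directed cycles of every fixed length in $M$-arc graphs in time $\widetilde O(M^c)$. The
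$k$-Cycle Hypothesis rules this out for $c<2$. The reason for the change is that, past the
threshold, a point can interact with \emph{two} others. The interactions can then form a
long cycle. Under the hypothesis, the best exponent of $n$ jumps at $\sqrt{8/5}$ from at
most $5/4$ to at least $2$.

\item \textbf{Matroid Constraints.} In Section~\ref{sec:matroid} we obtain factor
$\sqrt2+\epsilon$ for every matroid, with a number of oracle queries linear in $n$. Any
smaller factor needs $\Omega((n/k)^{k/2})$ queries for even $k$. For matroids given by a
matrix we recover $\sqrt{8/5}+\epsilon$, with quadratic dependence on $n$.
\end{enumerate}

\section{Background and Preliminaries}

\subsection{Fair Max-Min Diversification}

Let $\cX\subset\R^D$ consist of $n$ distinct points with $b$-bit integer coordinates. The
diversity of $\cS\subseteq\cX$ is
$\diver(\cS)=\min\{\|p-q\|:p,q\in\cS,\ p\ne q\}$, where $\|\cdot\|$ is the Euclidean norm.

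\begin{definition}[\fMM]
We are given a partition $\cX=\cX_1\cup\dots\cup\cX_m$ and quotas $0\le k_i\le|\cX_i|$ with
sum $k\ge2$. A set $\cS$ is \emph{perfectly fair} if $|\cS\cap\cX_i|=k_i$ for all $i$. Let
$\ell^*$ be the largest diversity of a perfectly fair set. An
\emph{$\alpha$-approximation} is a perfectly fair set of diversity at least
$\ell^*/\alpha$.
\end{definition}

We create $k$ \emph{slots} and assign to each group as many slots as its quota. Let $P_i$ be
the group that owns slot $i\in[k]$. A perfectly fair set is then a choice of $k$ distinct
points, one from each $P_i$.

\subsection{Near Neighbor Search}

\begin{fact}[Andoni and Razenshteyn~\cite{AR}]\label{fact:ann}
Fix $c>1$ and let $\nu=1/(2c^2-1)$. Given $R>0$ and a set $Y\subset\R^D$ of at most $n$
points, one can build in time $O^*(n^{1+\nu+o(1)})$ a randomized structure with query time
$O^*(n^{\nu+o(1)})$ and the following guarantee. If a point of $Y$ lies within distance $R$
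of the query, then with probability at least $2/3$ the structure returns a point of $Y$
within distance $cR$.
\end{fact}

\subsection{Cycle Detection}

A directed cycle of fixed length $\kappa$ can be detected in a graph with $M$ arcs in time
$O(M^{2-1/\lceil\kappa/2\rceil})$~\cite{AYZ}. The exponent tends to $2$ as $\kappa$ grows,
and the next hypothesis says that this is unavoidable. It is stated by Ancona et
al.~\cite{Ancona}; see~\cite{LVW} for related evidence. We write $\kappa$ for the cycle
length because $k$ is already in use.

\begin{hypothesis}[$k$-Cycle Hypothesis]\label{hyp:cycle}
For every $\delta>0$ there is a constant $\kappa$ such that no randomized algorithm decides
in time $O(M^{2-\delta})$ whether a directed graph with $M$ arcs has a cycle of length
$\kappa$.
\end{hypothesis}

\section{$(\sqrt{8/5}+\epsilon)$-Approx with Perfect Fairness}\label{sec:alg}

Fix $\theta\in[1/2,5/8]$, which corresponds to the factor $\alpha=\theta^{-1/2}$. Let
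$0<\eta\le1/50$ be an accuracy parameter, and put $\tau=\theta-12\eta>0$.

We work with a guess $\gamma\le\ell^*$ and rescale so that $\gamma=1$. Thus there is a
\emph{reference solution}: points $o_i\in P_i$, for $i\in[k]$, at pairwise distance at least
$1$. Our aim is to choose $q_i\in P_i$ with all pairwise squared distances at least $\tau$.

\subsection{The Algorithm}

\noindent\textbf{Overview of \alg.}
The algorithm keeps a set $A$ of \emph{active} slots. Each other slot $i$ has a \emph{fixed}
point $q_i$. Each active slot has a \emph{center} $c_i\in\R^D$, which serves as an estimate
of $o_i$. In each round the algorithm either fixes one or two slots, or moves a center closer
to its reference point. It makes guesses from small sets of options, and all sequences of
guesses are enumerated.

Distinct active slots $i,j$ are \emph{neighbors} if $\|c_i-c_j\|\le5$. A \emph{level} is a
multiple of $\eta$ in $[0,4]$. Given a level $\rho_i$, the \emph{candidate set} $Q_i$
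consists of all $p\in P_i$ that satisfy
\begin{align}
&\rho_i\le\|p-c_i\|^2<\rho_i+\eta\quad\text{and}\quad\|p-c_i\|\le2, \label{eq:q1}\\
&|\ip{p-c_i}{c_j-c_i}|\le\eta\quad\text{for every neighbor $j$ of $i$}, \label{eq:q2}\\
&\|p-q_j\|^2\ge\tau\quad\text{for every }j\notin A. \label{eq:q3}
\end{align}

There are two subroutines. $\textsc{Shift}(i,v)$ guesses a sign and replaces $c_i$ by
$c_i\pm(\eta/25)v$. $\textsc{Far-Pair}(i,j)$ searches $Q_i\times Q_j$ for a pair at squared
distance at least $\tau$; it is described in Section~\ref{sec:pair}. A sequence of guesses is
abandoned whenever a requested point or pair is not found.

\begin{algorithm}[t]
\caption{\alg, for one sequence of guesses}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} $P_1,\dots,P_k$, scaled so that $\gamma=1$; parameters $\theta,\eta$.
\Statex \textbf{Output:} points $q_i\in P_i$ for $i\in[k]$, or failure.
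\State $Z\gets\emptyset$.
\For{$i=1$ to $k$} \Comment{Phase 1}
  \While{$|Z|<k$ and we guess that no point of $Z$ is at distance $<2$ from $o_i$}
    \State Add to $Z$ a point of $\{p\in P_i:\|p-z\|\ge2\text{ for all }z\in Z\}$.\label{ln:z}
  \EndWhile
  \State Guess $c_i\in Z$.
\EndFor
\State $A\gets[k]$.
\For{at most $L=k+\lceil100k/\eta^2\rceil$ rounds, while $A\neq\emptyset$} \Comment{Phase 2}
  \If{we guess that the state is not stable (Section~\ref{sec:safe})}
    \State Guess neighbors $i,j$ and call $\textsc{Shift}(i,c_j-c_i)$.
  \Else
    \State Guess $B\subseteq A$ of size one or two (size one if $\theta=1/2$).
    \State For each $i\in B$, guess a level $\rho_i$ and compute $Q_i$.
    \State If $B=\{i\}$, let $q_i$ be a point of $Q_i$.\label{ln:single}
    \State If $B=\{i,j\}$, let $(q_i,q_j)\gets\textsc{Far-Pair}(i,j)$.\label{ln:pair}
    \If{we guess that these points can be kept}
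      \State Fix them, and set $A\gets A\setminus B$.
    \Else
      \State Guess $i\in B$ and $l\in A\setminus B$, and call $\textsc{Shift}(l,q_i-c_i)$.
    \EndIf
  \EndIf
\EndFor
\State \Return $(q_1,\dots,q_k)$ if $A=\emptyset$, and failure otherwise.
\end{algorithmic}
\end{algorithm}

\subsection{Finding and Improving the Centers}

\begin{lemma}\label{lem:init}
For some sequence of guesses in Phase~1, there is a reference solution with
$\|o_i-c_i\|\le2$ for all $i$.
\end{lemma}

\begin{proof}
We update the reference solution as the phase proceeds, and make each guess truthfully with
respect to the current one. We maintain that every $z\in Z$ has a \emph{witness}, that is, a
reference point at distance less than $1$ from $z$. The points of $Z$ are at pairwise
distance at least $2$, so their witnesses are distinct.

Suppose that slot $i$ is being processed and that $o_i$ is at distance at least $2$ from all
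of $Z$. Then $o_i$ is not a witness, so $|Z|<k$. The set in line~\ref{ln:z} contains $o_i$,
so some point $p$ is added. If $\|p-o_j\|<1$ for some $j\ne i$, then $o_j$ is a witness for
$p$. Otherwise, replace $o_i$ by $p$. The result is again a reference solution, no witness is
lost, and $p$ is its own witness.

When the loop ends, some point of $Z$ is within distance $2$ of $o_i$, and we guess it as
$c_i$. Later iterations do not change $o_i$.
\end{proof}

From now on this reference solution stays fixed. For an active slot $i$, write
$u_i=o_i-c_i$.

\begin{lemma}\label{lem:shift}
If $\|v\|\le5$ and $|\ip{u_i}{v}|>\eta$, then $\textsc{Shift}(i,v)$, with the correct sign,
decreases $\|u_i\|^2$ by at least $\eta^2/25$.
\end{lemma}

\begin{proof}
Take the sign of $\ip{u_i}{v}$. The decrease is
$\frac{2\eta}{25}|\ip{u_i}{v}|-\frac{\eta^2}{625}\|v\|^2
\ge\frac{2\eta^2}{25}-\frac{\eta^2}{25}$.
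\end{proof}

In particular, correct shifts preserve $\|u_i\|\le2$. We assume this bound in the next two
subsections.

\subsection{Each Slot Interacts with at Most One Other}\label{sec:safe}

For distinct active slots $i,j$, define
\[
g(i,j)=\|o_i-c_i\|^2+\|o_j-c_i\|^2 .
\]
This is the squared distance from $o_j$ to any point $c_i+x$ for which $\|x\|=\|u_i\|$ and
$x$ is orthogonal to $o_j-c_i$. The next lemma says that every candidate behaves nearly like
such a point, unless it reveals a direction in which $c_j$ can be improved.

\begin{lemma}\label{lem:generic}
Let $i,j$ be distinct active slots, and suppose that $\rho_i\le\|u_i\|^2<\rho_i+\eta$. If
$q\in Q_i$ and $|\ip{q-c_i}{u_j}|\le\eta$, then
$\|q-o_j\|^2\ge\min\{1,\ g(i,j)-5\eta\}$.
\end{lemma}

\begin{proof}
If $i$ and $j$ are not neighbors, then $\|q-o_j\|\ge5-2-2=1$. Otherwise,
\eqref{eq:q1} and~\eqref{eq:q2} give
\begin{align*}
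\|q-o_j\|^2
&=\|q-c_i\|^2+\|o_j-c_i\|^2-2\ip{q-c_i}{c_j-c_i}-2\ip{q-c_i}{u_j}\\
&\ge g(i,j)-\eta-2\eta-2\eta. \qedhere
\end{align*}
\end{proof}

The constants $\sqrt2$ and $\sqrt{8/5}$ come from the following inequalities.

\begin{lemma}\label{lem:geometry}
For distinct active slots $i,j$ we have $g(i,j)\ge1/2$. If $l$ is a third active slot, then
$g(i,j)+g(i,l)\ge5/4$.
\end{lemma}

\begin{proof}
For points $x_a$ with positive weights $w_a$ of sum $W$, the function
$c\mapsto\sum_a w_a\|x_a-c\|^2$ is minimized at the weighted mean. Its value there is
$\frac1W\sum_{a<a'}w_aw_{a'}\|x_a-x_{a'}\|^2$.

Weights $1,1$ on $o_i,o_j$ give the first claim. Weights $2,1,1$ on $o_i,o_j,o_l$ give
\[
g(i,j)+g(i,l)\ \ge\ \tfrac14\left(2\|o_i-o_j\|^2+2\|o_i-o_l\|^2+\|o_j-o_l\|^2\right)
\ \ge\ \tfrac54 . \qedhere
\]
\end{proof}

Call the state \emph{stable} if $|\ip{u_i}{c_j-c_i}|\le\eta$ for all ordered pairs $(i,j)$ of
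neighbors. In a stable state $g$ is nearly symmetric on neighbors. This lets us isolate one
or two slots from all the others.

\begin{lemma}\label{lem:block}
In a stable state with $A\ne\emptyset$, there is a set $B\subseteq A$ of size one or two such
that
\[
g(i,l)\ge\theta-6\eta\qquad\text{for all $i\in B$ and $l\in A\setminus B$.}
\]
Moreover, if $B=\{i,j\}$ has size two, then $\theta>1/2$, the slots $i,j$ are neighbors, and
\begin{equation}\label{eq:G}
G:=\|u_i\|^2+\|u_j\|^2+\|c_i-c_j\|^2<\theta-4\eta .
\end{equation}
\end{lemma}

\begin{proof}
Take any $i\in A$. If $B=\{i\}$ does not work, then $g(i,j)<\theta-6\eta$ for some $j$. By
Lemma~\ref{lem:geometry}, this forces $\theta>1/2$. Also $\|o_j-c_i\|<1$, so
$\|c_i-c_j\|<3$ and the two slots are neighbors.

Expanding the definition of $g$ gives
\[
g(i,j)=G+2\ip{u_j}{c_j-c_i},\qquad g(j,i)=G+2\ip{u_i}{c_i-c_j}.
\]
By stability, both values are within $2\eta$ of $G$. This proves~\eqref{eq:G}, and shows
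that $g(i,j)$ and $g(j,i)$ are both less than $\theta\le5/8$. For every other active slot
$l$, Lemma~\ref{lem:geometry} now gives $g(i,l)>5/8$ and $g(j,l)>5/8$. Hence $B=\{i,j\}$
works.
\end{proof}

\subsection{Finding a Far Pair}\label{sec:pair}

One could implement \textsc{Far-Pair} by trying all pairs. To go faster, we reflect one of
the two candidate sets, which turns a far pair into a near pair.

\begin{lemma}\label{lem:pair}
Let $\theta>1/2$. \textsc{Far-Pair} can be implemented in time $O^*(n^{2\theta+o(1)})$ with
the following guarantee. Suppose that $i,j$ are neighbors, that~\eqref{eq:G} holds, and that
$o_i\in Q_i$ and $o_j\in Q_j$. Then with probability at least $2/3$ it returns
$(p,p')\in Q_i\times Q_j$ with $\|p-p'\|^2\ge\tau$.
\end{lemma}

\begin{proof}
Map $p\in Q_i$ to $x=p-c_i$, and map $p'\in Q_j$ to $y=c_j-p'$. Then
$p-p'=x+y+(c_i-c_j)$. By the parallelogram law,
\[
\|p-p'\|^2+\|x-y\|^2=2\|x\|^2+2\|y\|^2+\|c_i-c_j\|^2+2\ip{x+y}{c_i-c_j}.
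\]
Put $H=2\rho_i+2\rho_j+\|c_i-c_j\|^2$, a number known to the algorithm. By~\eqref{eq:q1}
and~\eqref{eq:q2}, every pair satisfies
\begin{equation}\label{eq:reflect}
H-4\eta\ \le\ \|p-p'\|^2+\|x-y\|^2\ <\ H+8\eta .
\end{equation}

Let $R^2=H+8\eta-1$. The pair $(o_i,o_j)$ has $\|x-y\|^2<R^2$, so $R^2>0$.
By~\eqref{eq:G} we have $H\le2G<2\theta-8\eta$, so $R^2<2\theta-1$. The subroutine reports
failure if $R^2$ is outside this range.

Build the structure of Fact~\ref{fact:ann} on the points $y$, with radius $R$ and
$c^2=\theta/(2\theta-1)$. Query it with every point $x$. With probability at least $2/3$, the
query made for $o_i$ produces a pair with
\[
\|x-y\|^2\le c^2R^2=R^2+\frac{1-\theta}{2\theta-1}R^2\le R^2+1-\theta=H+8\eta-\theta .
\]
By~\eqref{eq:reflect}, this pair has $\|p-p'\|^2\ge\theta-12\eta=\tau$. We test each answer
directly and return one that passes. Since $1/(2c^2-1)=2\theta-1$, the total time is
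$O^*(n^{2\theta+o(1)})$.
\end{proof}

\subsection{Analysis}

\begin{theorem}\label{thm:main}
Fix $\alpha\in[\sqrt{8/5},\sqrt2]$. For every $\epsilon\in(0,1]$, there is a randomized
algorithm for Euclidean \fMM\ that returns a perfectly fair
$(1+\epsilon)\alpha$-approximation with probability at least $2/3$. Its running time is
\[
(k/\epsilon)^{O(k/\epsilon^2)}\cdot O^*\big(n^{2/\alpha^2+o(1)}\big).
\]
For $\alpha=\sqrt2$ the algorithm is deterministic and the last factor is $O^*(n)$.
\end{theorem}

\begin{proof}
Set $\theta=1/\alpha^2$ and $\eta=1/\lceil50/\epsilon\rceil$. Repeat each call of
\textsc{Far-Pair} $O(\log L)$ times, so that under the hypotheses of Lemma~\ref{lem:pair} it
fails with probability at most $1/(3L)$.

Suppose that $\gamma\le\ell^*$. We describe guesses that maintain two invariants in Phase~2:
\begin{enumerate}
\item[(a)] $\|u_i\|\le2$ for every active slot $i$.
\item[(b)] Every fixed point has squared distance at least $\tau$ from every other fixed
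point, and from $o_i$ for every active slot $i$.
\end{enumerate}
They hold initially by Lemma~\ref{lem:init}.

If the state is not stable, choose neighbors $i,j$ that violate stability.
Lemma~\ref{lem:shift} applies to $\textsc{Shift}(i,c_j-c_i)$.

If the state is stable, choose $B$ as in Lemma~\ref{lem:block}. For each $i\in B$, choose the
level with $\rho_i\le\|u_i\|^2<\rho_i+\eta$. Then $o_i\in Q_i$: condition~\eqref{eq:q1}
follows from this choice and~(a), condition~\eqref{eq:q2} from stability, and
condition~\eqref{eq:q3} from~(b). So the algorithm obtains points $q_i\in Q_i$ for $i\in B$,
unless \textsc{Far-Pair} fails. There are now two cases.

\begin{itemize}
\item Suppose that $|\ip{q_i-c_i}{u_l}|>\eta$ for some $i\in B$ and $l\in A\setminus B$.
Since $\|q_i-c_i\|\le2$, Lemma~\ref{lem:shift} applies to $\textsc{Shift}(l,q_i-c_i)$, and we
perform this shift.
\item Otherwise we fix the points. By Lemmas~\ref{lem:generic} and~\ref{lem:block}, we have
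$\|q_i-o_l\|^2\ge\theta-11\eta\ge\tau$ for all $i\in B$ and $l\in A\setminus B$. The new
points are far enough from the earlier fixed points by~\eqref{eq:q3}, and from each other by
Lemma~\ref{lem:pair}. So (b) is preserved.
\end{itemize}

Shifts preserve both invariants. The potential $\sum_{i\in A}\|u_i\|^2$ starts at no more
than $4k$, never increases, and drops by at least $\eta^2/25$ with each shift. Hence there
are at most $100k/\eta^2$ shifts, and at most $k$ rounds fix points. By a union bound over
the calls of \textsc{Far-Pair} along these guesses, all slots are fixed within $L$ rounds
with probability at least $2/3$. Since $\tau>0$, the fixed points are distinct. They form a
perfectly fair set whose diversity, before rescaling, is at least $\gamma\sqrt\tau$.

We have $1\le\ell^*\le2^{b+1}\sqrt D$. Try every power of $1+\eta$ in this range as $\gamma$,
enumerate all guesses, and return the most diverse perfectly fair set found. One value
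satisfies $\gamma\le\ell^*\le(1+\eta)\gamma$. As $\tau\ge\theta(1-24\eta)$, the approximation
factor is at most
\[
\frac{(1+\eta)\,\alpha}{\sqrt{1-24\eta}}\le(1+\epsilon)\alpha .
\]

\emph{Running time.} There are $O((b+\log D)/\epsilon)$ values of $\gamma$. Phase~1 has
$k^{O(k)}$ sequences of guesses. Phase~2 has $L=O(k/\epsilon^2)$ rounds, each with
$O(k^3/\epsilon^2)$ options. Each round scans the input to compute at most two candidate
sets, and makes at most one repeated call of \textsc{Far-Pair}. For $\theta=1/2$ that
subroutine is never called.
\end{proof}

\begin{corollary}
Factor $\sqrt{8/5}+\epsilon$ with perfect fairness is achievable in randomized time
$F(k,\epsilon)\cdot O^*(n^{5/4+o(1)})$. For Hamming distance on $\{0,1\}^D$, factor
$8/5+\epsilon$ is achievable in the same time.
\end{corollary}

\begin{proof}
Take $\alpha=\sqrt{8/5}$ and divide $\epsilon$ by a constant. Hamming distance equals squared
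Euclidean distance.
\end{proof}

The analysis makes no assumption about how the sets $P_i$ overlap. It therefore also covers
the model of~\cite{MNS}, in which $k$ points are chosen from overlapping groups with lower
and upper quotas. For each slot, guess the exact collection of groups that contain its
optimal point, and let $P_i$ consist of all points with that collection. Discard the guesses
that violate a quota. This multiplies the running time by at most $2^{mk}$.

\section{Hardness of Approximation}\label{sec:hard}

Lemma~\ref{lem:geometry} is tight for a strip of unit equilateral triangles. Place centers
$c_j$ along a line at spacing $1/2$, and let $o_j=c_j+(-1)^j\frac{\sqrt3}{4}w$ for a unit
vector $w$ orthogonal to the line. Then $g(j,j-1)=g(j,j+1)=5/8$. If consecutive points use
orthogonal vectors in place of a common $w$, their squared distance falls from $1$ to $5/8$.
A better solution must therefore carry information along the strip. We bend the strip into a
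circle and let this information describe a cycle in a graph.

We first record a standard construction of nearly orthogonal vectors.

\begin{lemma}\label{lem:code}
Given $\eta\in(0,1)$ and a set $T$ of $N\ge2$ symbols, one can construct unit vectors
$\phi(t)$, for $t\in T$, in dimension $O(\eta^{-2}\log^2N)$. They have nonnegative
coordinates and satisfy $\ip{\phi(t)}{\phi(t')}\le\eta$ for $t\ne t'$. For fixed $\eta$, the
construction takes time $\widetilde O(N)$.
\end{lemma}

\begin{proof}
Let $s=\lceil\log_2N\rceil$, and let $q$ be the least power of two that is at least $s/\eta$.
Give the symbols distinct polynomials of degree less than $s$ over $\mathbb F_q$. Let
$\phi(t)$ be $q^{-1/2}$ times the indicator vector, in $\R^{q^2}$, of the graph of the
polynomial of $t$. Two such graphs share fewer than $s$ points.
\end{proof}

\noindent\textbf{Construction.}
Let $\kappa\ge3$. Consider a directed graph with $M$ arcs and no isolated vertices, whose
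vertices are divided into layers $V_0,\dots,V_{\kappa-1}$. Suppose that its arcs form
nonempty sets $E_i\subseteq V_i\times V_{i+1}$, with indices modulo $\kappa$. Apply
Lemma~\ref{lem:code} with the vertices and arcs as symbols. Fix an integer $h\ge2$ and put
$k=2h\kappa$.

There are $k$ \emph{sites} and $k$ disjoint \emph{blocks} of coordinates, both indexed modulo
$k$. Each block can hold one vector $\phi(\cdot)$. In two further coordinates, let
$c_0,\dots,c_{k-1}$ be the consecutive vertices of a regular $k$-gon with side $1/2$.

An arc $e=(v,v')\in E_i$ assigns symbols to $3h$ consecutive blocks:
\[
\sigma_e(2hi+r)=
\begin{cases}
v & 0\le r<h,\\
e & h\le r<2h,\\
v' & 2h\le r<3h.
\end{cases}
\]
Consider a site $j=2hi+t$, where $0\le t<2h$, and an arc $e\in E_i$. Let $w_{j,e}$ be the
unit vector that holds $\phi(\sigma_e(r))/\sqrt h$ in block $r$ for $r=j,\dots,j+h-1$, and is
zero elsewhere. Site $j$ receives the point
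\[
p_{j,e}=c_j+(-1)^j\,\tfrac{\sqrt3}{4}\,w_{j,e}.
\]
If several arcs give the same point, we keep one copy, labeled by any one of them. The
instance has at most $2hM$ points, all in one group with quota $k$.

Since $k$ is even, consecutive sites have opposite signs. Therefore
\begin{equation}\label{eq:adjacent}
\|p_{j,e}-p_{j+1,e'}\|^2=\tfrac14+\tfrac3{16}\|w_{j,e}+w_{j+1,e'}\|^2
=\tfrac58+\tfrac38\ip{w_{j,e}}{w_{j+1,e'}} .
\end{equation}

\begin{lemma}\label{lem:yes}
If the graph has a cycle of length $\kappa$, then
$(\ell^*)^2\ge\min\{1-\frac{3}{8h},\ \cos^2\frac\pi k\}$.
\end{lemma}

\begin{proof}
The cycle uses one arc $e_i$ from each $E_i$. At site $2hi+t$, choose the point of $e_i$.
These arcs agree on the symbol of every block. The vectors $w$ at consecutive sites thus
agree on their $h-1$ common blocks, and have inner product $1-1/h$. Now
apply~\eqref{eq:adjacent}. For nonconsecutive sites, the polygon vertices alone are at
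distance at least $\cos(\pi/k)$.
\end{proof}

\begin{lemma}\label{lem:no}
If $(\ell^*)^2>\frac58+\frac38\eta$, then the graph has a cycle of length $\kappa$.
\end{lemma}

\begin{proof}
The vectors $w$ have nonnegative inner products, so two points of one site have squared
distance at most $3/8$. An optimal solution therefore has exactly one point at each site.

Suppose that the points at two consecutive sites had different symbols in all their common
blocks. Their vectors $w$ would have inner product at most $\eta$, which
by~\eqref{eq:adjacent} contradicts the assumption. So consecutive points agree on the symbol
of at least one common block.

Fix $i$, and let $a_t\in E_i$ label the point chosen at site $2hi+t$. The blocks common to
this site and the next are $2hi+r$ for $t+1\le r\le t+h-1$.
\begin{itemize}
\item For $0\le t\le h-1$, all of these have $r<2h$, so they hold a tail or an arc. Hence
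$a_t$ and $a_{t+1}$ have the same tail.
\item For $h\le t\le2h-2$, all of these have $r>h$, so they hold an arc or a head. Hence
$a_t$ and $a_{t+1}$ have the same head.
\item For $t=2h-1$, all of these have $2h\le r<3h$. Hence the head of $a_{2h-1}$ is the tail
of the arc chosen at site $2h(i+1)$.
\end{itemize}
Let $v_i\in V_i$ be the tail of the arc chosen at site $2hi$. The three statements show that
$a_h=(v_i,v_{i+1})$. This holds for every $i$, so $v_0,\dots,v_{\kappa-1}$ form a cycle.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $1\le\alpha<\sqrt{8/5}$ and $c\ge1$ be constants, and let $f$ be any function. Suppose
that Euclidean Max-Min diversification with one group has a randomized
$\alpha$-approximation running in time $f(k)\cdot O^*(n^c)$. Then for every fixed $\kappa$,
directed cycles of length $\kappa$ can be detected in randomized time $\widetilde O(M^c)$.
Consequently, under Hypothesis~\ref{hyp:cycle} there is no such algorithm with $c<2$.
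\end{theorem}

\begin{proof}
Lengths $\kappa\le2$ are handled by sorting, so let $\kappa\ge3$. As in
color-coding~\cite{AYZcolor}, put each vertex in a uniformly random layer, and keep only the
arcs that lead from a layer to the next. A given cycle of length $\kappa$ survives with
probability $\kappa^{1-\kappa}$. It thus suffices to solve a constant number of layered
instances. If some $E_i$ is empty, that instance has no cycle.

Choose $h$ large and $\eta$ small, depending only on $\alpha$, so that
\[
\min\left\{1-\tfrac3{8h},\ \cos^2\tfrac{\pi}{6h}\right\}
>\alpha^2\left(\tfrac58+\tfrac38\eta\right).
\]
This is possible because $5\alpha^2/8<1$. Since $k\ge6h$, Lemmas~\ref{lem:yes}
and~\ref{lem:no} show that the diversity of an $\alpha$-approximation reveals whether there
is a cycle. The gap is a positive constant. It therefore survives scaling the points and
rounding their coordinates to integers of $O(\log M)$ bits.

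The instance has constant $k$, $n=O(M)$ points, and dimension $O(\log^2M)$. It is built in
time $\widetilde O(M)$ and solved in time $\widetilde O(M^c)$.
\end{proof}

\section{Matroid Constraints}\label{sec:matroid}

We now ask for a basis of maximum diversity in a matroid of rank $k$ on $\cX\subset\R^D$.
Perfect fairness is the special case of a partition matroid.

\subsection{Algorithms}

\begin{theorem}\label{thm:matroid}
Let $\epsilon\in(0,1]$.
\begin{enumerate}
\item[(i)] Given an independence oracle, factor $(1+\epsilon)\sqrt2$ is achievable
deterministically with $F(k,\epsilon)\cdot O^*(n)$ operations and queries.
\item[(ii)] Given a representation by vectors in $\mathbb F^k$, for a field $\mathbb F$,
factor $(1+\epsilon)\sqrt{8/5}$ is achievable deterministically with
$F(k,\epsilon)\cdot O^*(n^2)$ operations, counting field operations at unit cost.
\end{enumerate}
\end{theorem}

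\begin{proof}
Run \alg\ with $P_i=\cX$ for all $i$, using $\theta=1/2$ for (i) and $\theta=5/8$ for (ii).
Discard outputs that are not bases. We add one invariant to the analysis: the fixed points,
together with the reference points of the slots not yet fixed, form a basis $T$. To preserve
it, we change the three lines that select points.

Lines~\ref{ln:z} and~\ref{ln:single} select a point from a set $Q$ that contains $o_i$.
Compute a maximal independent subset $I\subseteq Q$ greedily, and guess one of its at most
$k$ elements. The point $o_i$ is spanned by $I$ but not by $T-o_i$. Hence some $q\in I$ is
not spanned by $T-o_i$, and $T-o_i+q$ is a basis.

Line~\ref{ln:pair} is reached only in (ii). Let $a_p\in\mathbb F^k$ represent the point $p$.
List all pairs $(p,p')\in Q_i\times Q_j$ with $\|p-p'\|^2\ge\tau$. The list contains
$(o_i,o_j)$. Select at most $\binom k2$ listed pairs whose exterior products
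$a_p\wedge a_{p'}$ span those of the whole list, and guess one of them. Consider the
determinant with columns $a_p$, $a_{p'}$ and the vectors of $T-o_i-o_j$. It is a linear
function of $a_p\wedge a_{p'}$, and it is nonzero for $(o_i,o_j)$. So it is nonzero for some
selected pair, and that pair completes $T-o_i-o_j$ to a basis.

The proofs of Lemma~\ref{lem:init} and Theorem~\ref{thm:main} allow any point of the relevant
set, and any pair at squared distance at least $\tau$. They therefore apply to these choices.
The extra guesses multiply the number of options per step by at most $k^2$.
\end{proof}

\subsection{An Unconditional Lower Bound}

\begin{theorem}\label{thm:oracle}
Fix $1\le\alpha<\sqrt2$, and let $k$ be even and $n=kN$ with $N\ge2$. Any randomized algorithm
that accesses the matroid through an independence oracle, and returns an
$\alpha$-approximate basis with probability at least $2/3$, needs $\Omega((n/k)^{k/2})$
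queries in the worst case. This holds in dimension $O(\log^2n)$.
\end{theorem}

\begin{proof}
Choose $\eta>0$ with $\alpha^2(2+2\eta)<4$, and take $\phi(1),\dots,\phi(N)$ from
Lemma~\ref{lem:code}. For $j\in[k/2]$, let cluster $j$ consist of the $2N$ points
$(4j,\pm\phi(a))$ with $a\in[N]$. Within a cluster, opposite points have squared distance
$4$, and all other pairs have squared distance at most $2+2\eta$. Points in different
clusters have squared distance at least $16$.

Call a $k$-set \emph{paired} if it consists of one opposite pair from each cluster. There are
$N^{k/2}$ paired sets, and each has squared diversity $4$. Any other $k$-set contains two
points of one cluster that are not opposite, so its squared diversity is at most $2+2\eta$.

Two paired sets share at most $k-2$ points. Any family of $k$-sets with this intersection
property is the family of dependent $k$-sets of a rank-$k$ matroid, in which all smaller sets
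are independent. These are the sparse paving matroids. Choose a paired set $T$ uniformly at
random, and declare exactly the other paired sets dependent. Then $T$ is the only
$\alpha$-approximate basis.

The answer to a query depends on $T$ only if the queried set is paired, and then it reveals
only whether that set equals $T$. An algorithm that makes $s$ queries thus outputs $T$ with
probability at most $(s+1)/N^{k/2}$.
\end{proof}

Since $k$ can be any even constant, Theorem~\ref{thm:oracle} excludes time
$f(k)\cdot O^*(n^{O(1)})$ for every factor below $\sqrt2$. This matches
Theorem~\ref{thm:matroid}(i).

\section{Conclusion}

In Euclidean space of any dimension, a perfectly fair selection can be approximated within
$\sqrt{8/5}+\epsilon$ in time that is exponential in $k$ but subquadratic in $n$. Under the
$k$-Cycle Hypothesis, no factor below $\sqrt{8/5}$ is possible in such time, even without
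quotas. Exact quotas thus leave the threshold unchanged, whereas a matroid given by an oracle
raises it to $\sqrt2$.

We have not shown that the exponent $5/4$ or the dependence on $k$ is optimal.
Theorem~\ref{thm:hard} does not exclude better factors when a larger polynomial in $n$ is
allowed. Our methods also leave open whether a factor below $2$ is possible for exactly $k$
Euclidean points in time polynomial in both $n$ and $k$.

\begin{thebibliography}{99}

\bibitem{AMMM} R.~Addanki, A.~McGregor, A.~Meliou, and Z.~Moumoulidou.
Improved approximation and scalability for fair max-min diversification. In \emph{ICDT}, 2022.

\bibitem{AYZcolor} N.~Alon, R.~Yuster, and U.~Zwick.
Color-coding. \emph{J. ACM}, 42(4), 1995.

\bibitem{AYZ} N.~Alon, R.~Yuster, and U.~Zwick.
Finding and counting given length cycles. \emph{Algorithmica}, 17(3), 1997.

\bibitem{Ancona} B.~Ancona, M.~Henzinger, L.~Roditty, V.~Vassilevska Williams, and N.~Wein.
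Algorithms and hardness for diameter in dynamic graphs. In \emph{ICALP}, 2019.

\bibitem{AR} A.~Andoni and I.~Razenshteyn.
Optimal data-dependent hashing for approximate near neighbors. In \emph{STOC}, 2015.

\bibitem{Ansari} M.~Ansari, S.~Azizeddin, A.~Bandari, P.~Mahmoudkhan, and H.~Zarabi-Zadeh.
Fair diversity maximization via local search. arXiv:2610.04404, 2026.

\bibitem{BC} M.~B\u{a}doiu and K.~L.~Clarkson.
Smaller core-sets for balls. In \emph{SODA}, 2003.

\bibitem{BHI} M.~B\u{a}doiu, S.~Har-Peled, and P.~Indyk.
Approximate clustering via core-sets. In \emph{STOC}, 2002.

\bibitem{GIV} A.~Goel, P.~Indyk, and K.~Varadarajan.
Reductions among high dimensional proximity problems. In \emph{SODA}, 2001.

\bibitem{Indyk} P.~Indyk.
Better algorithms for high-dimensional proximity problems via asymmetric embeddings.
In \emph{SODA}, 2003.

\bibitem{JK} P.~M.~Jensen and B.~Korte.
Complexity of matroid property algorithms. \emph{SIAM J. Comput.}, 11(1), 1982.

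\bibitem{Kurkure} Y.~Kurkure, M.~Shamo, J.~Wiseman, S.~Galhotra, and S.~Sintos.
Faster algorithms for fair max-min diversification in $\R^d$. In \emph{SIGMOD}, 2024.

\bibitem{LVW} A.~Lincoln, V.~Vassilevska Williams, and R.~Williams.
Tight hardness for shortest cycles and paths in sparse graphs. In \emph{SODA}, 2018.

\bibitem{Lovasz77} L.~Lov\'asz.
Flats in matroids and geometric graphs. In \emph{Combinatorial Surveys}, Academic Press, 1977.

\bibitem{Lovasz81} L.~Lov\'asz.
The matroid matching problem. In \emph{Algebraic Methods in Graph Theory}, North-Holland, 1981.

\bibitem{MNS} S.~Mahabadi, S.~Narayanan, and V.~Sivashankar.
Local search for fair max-min diversification. arXiv:2609.36513, 2026.

\bibitem{Marx} D.~Marx.
A parameterized view on matroid optimization problems.
\emph{Theoret. Comput. Sci.}, 410(44), 2009.

\bibitem{MTW} J.~Mestre, L.~K.~Trinh, and A.~Wirth.
Rounding the ball LP for fair max-min diversification. arXiv:2609.34269, 2026.

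\bibitem{MMM} Z.~Moumoulidou, A.~McGregor, and A.~Meliou.
Diverse data selection under fairness constraints. In \emph{ICDT}, 2021.

\bibitem{RRT} S.~S.~Ravi, D.~J.~Rosenkrantz, and G.~K.~Tayi.
Heuristic and special case algorithms for dispersion problems. \emph{Oper. Res.}, 42(2), 1994.

\end{thebibliography}
\end{document}
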